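\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\Sstd}{N_{\mathrm{std}}}
\newcommand{\Sdis}{N_{\mathrm{dis}}}

\title{Conflict Avoidance in Conflict-Based Search:\\
Bounds on the Conflict Tree that Do Not Depend on the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conflict-Based Search (CBS) solves Multi-Agent Path Finding optimally by growing a tree of constraints. On general graphs, the published bounds on this tree grow with the number of vertices. They make no use of a rule that is already part of CBS: among an agent's shortest paths, the low level returns one with the fewest conflicts. We show that this rule removes the graph from the bound. On every solvable instance with $k$ agents and optimal makespan $C$, the tree has height at most $C(3k)^{C+1}$, whichever conflicts are selected. Without the rule, the height is unbounded already for $k=2$ and $C=5$.
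We then determine the worst-case size of the tree under this rule, taken over all graphs and all the choices that CBS leaves open. For $C\ge 43$, it is $2^{k^{\Theta(C)}}$ with standard splitting (for $k\ge2$) and $k^{\Theta(kC^2)}$ with disjoint splitting (for $k\ge5$). It also follows that, for solvable instances on connected graphs, the size of the tree is bounded in terms of $k$ and the graph's radius alone.
\end{abstract}

\section{Introduction}

In \emph{Multi-Agent Path Finding} (MAPF), $k$ agents must travel from their starts to their goals in a graph with $n$ vertices without colliding \citep{Stern19}. A solution is usually measured by its \emph{makespan}, the latest arrival time, or by its \emph{sum-of-costs}, the total of the arrival times. Both are NP-hard to minimize \citep{Yu16}. A leading exact algorithm is \emph{Conflict-Based Search} (CBS) \citep{Sharon15}. Its low level plans for one agent at a time, and its high level branches on collisions, building a \emph{conflict tree} (CT). The branching is done either by \emph{standard splitting}, with two negative constraints, or by \emph{disjoint splitting} \citep{Li19}, with one negative and one positive constraint.

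The worst-case size of the CT was studied by \citet{Gordon21}. Let $C$ be the optimal makespan. Counting vertex constraints only, the original analysis of CBS gives $O(2^{knC})$ nodes. For disjoint splitting, Gordon et al.\ prove a bound of $O((knC)^{kC})$ and derive the sharper estimate $O((en)^{kC})$. They also argue that $n$ does not belong in such bounds, since adding irrelevant vertices should not make an instance harder, and they suggest that the graph's radius matters more than its size. On grids they eliminate $n$ and obtain $2^{O(kC^3)}$. That argument relies on the small number of grid cells within distance $C$ of a start. In a general graph, any number of vertices may lie on an agent's shortest paths.

We ask whether $n$ can be eliminated on \emph{every} graph. If the low level may return any shortest path, it cannot (Prop.~\ref{prop:arbitrary}). However, the low level of CBS breaks ties in favor of a path that has the fewest conflicts with the other agents \citep{Standley10,Sharon15}; see also \citet[Sec.~3.1]{Li21}. This \emph{conflict avoidance} plays no role in the analyses above, and we show that it changes the answer.

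Let $\Sstd(k,C)$ and $\Sdis(k,C)$ be the largest number of CT nodes that conflict-avoiding CBS can generate with standard and disjoint splitting, respectively. The maximum is over all graphs, all instances with $k$ agents and optimal makespan $C$, and all the choices the algorithm leaves open: the conflict to resolve, the agent to split on, and the remaining ties.

\begin{theorem}\label{thm:main}
Both $\Sstd(k,C)$ and $\Sdis(k,C)$ are finite. Moreover, for all $C\ge43$,
\[
\Sstd(k,C)=2^{k^{\Theta(C)}}\quad(k\ge2),
\qquad
\Sdis(k,C)=k^{\Theta(kC^2)}\quad(k\ge5),
\]
where the hidden constants are absolute.
\end{theorem}

The upper bounds (Sec.~\ref{sec:upper}) account for both vertex and edge constraints. They rest on the fact that a path chosen late on a branch was already available, and not preferred, at every earlier step. This turns the branch into a structure whose length is limited by a set-pair inequality from extremal combinatorics. The lower bounds (Sec.~\ref{sec:lower}) come from explicit instances in which conflicts reappear at exponentially many places, although every replanned path has as few conflicts as possible.

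The closest result outside the CBS literature is due to \citet{Fioravantes24}. By a reduction to bounded-length disjoint paths, they solve MAPF in time $2^{O(kC)}\mathrm{poly}(n)$, so the \emph{problem} is fixed-parameter tractable in $k+C$. We do not improve that running time. We show that CBS itself, unmodified, is a fixed-parameter algorithm, and we determine how its tree depends on the parameters.

\section{Setting and Background}

An instance consists of an undirected graph $G=(V,E)$ and $k\ge2$ agents with distinct starts and distinct goals. A \emph{path} of an agent is a sequence $p(0),p(1),\dots$ of vertices in which consecutive vertices are equal or adjacent. It begins at the agent's start and eventually stays at its goal. Its \emph{cost} is the first time from which it stays there. We consider solvable instances and minimize the makespan, whose optimal value is $C\ge1$. Sum-of-costs is treated in Sec.~\ref{sec:soc}.

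We handle the two kinds of conflict together. A \emph{site} is a pair $(v,t)$ with $v\in V$, or a triple $(u,v,t)$ with $uv\in E$. A path $p$ \emph{uses} $(v,t)$ if $p(t)=v$, and it uses $(u,v,t)$ if $p(t)=u$ and $p(t+1)=v$. The \emph{opposite} $\bar x$ of a vertex site $x$ is $x$ itself, and the opposite of $(u,v,t)$ is $(v,u,t)$. Two agents have a \emph{conflict} when one uses a site $x$ and the other uses $\bar x$. A \emph{slot} is the set of all vertex sites, or the set of all edge sites, with a given time $t$.

\begin{observation}\label{obs:slots}
A path uses at most one site of each slot. Conflicts between paths of cost at most $C$ lie in $2C-1$ slots, which we call \emph{active}: the vertex slots with $1\le t\le C-1$ and the edge slots with $0\le t\le C-1$.
\end{observation}

\subsection{CBS and Conflict Avoidance}

A CT node holds a set of constraints and, for each agent, a minimum-cost path that satisfies them. Its cost is the largest cost of these paths. The root has no constraints. CBS repeatedly takes an unexpanded node of minimum cost, and stops if the node has no conflict. Otherwise it selects a conflict, say with agent $a$ using $x$ and agent $b$ using $\bar x$, and \emph{splits} the node in one of two ways.
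\begin{enumerate}
\item \emph{Standard splitting.} One child forbids $x$ to $a$, and the other forbids $\bar x$ to $b$.
\item \emph{Disjoint splitting.} One of the two agents, say $a$, is chosen as the splitting agent. The negative child forbids $x$ to $a$. The positive child requires $a$ to use $x$ and forbids $\bar x$ to all other agents.
\end{enumerate}
In a child, the agents whose paths violate a new constraint are replanned one after another. The child is discarded if one of them has no path. Because the search is best-first, every node that is split has cost at most $C$, and every generated node of cost below $C$ is split. The \emph{size} of the CT is its number of nodes, and its \emph{height} is the largest number of splits on a branch.

\begin{definition}
When an agent is replanned, the \emph{weight} of a site $x$ is the number of other agents whose current paths use $\bar x$. The \emph{number of conflicts} of a path is the total weight of the sites it uses. CBS is \emph{conflict-avoiding} if every replanning call returns, among the minimum-cost paths that satisfy the agent's constraints, one with the fewest conflicts.
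\end{definition}

The paths at the root may be arbitrary shortest paths.

\subsection{A Set-Pair Inequality}

The following lemma is a special case of a theorem of \citet{Alon85}, which extends the set-pair inequality of \citet{Bollobas65} and its skew form \citep{Frankl82}. Such inequalities underlie the method of representative families, in which an algorithm explicitly shrinks a collection of partial solutions \citep{Monien85,Fomin16}. We use the lemma only in the analysis, and include the standard polynomial proof.

\begin{lemma}\label{lem:alon}
Let $w_1,\dots,w_m\in V^d$, and for $i\le m$ and $t\le d$ let $D_i(t)\subseteq V$ have size at most $b$. Suppose that $w_i(t)\notin D_i(t)$ for all $i$ and $t$, and that for all $i<j$ there is a $t$ with $w_j(t)\in D_i(t)$. Then $m\le(b+1)^d$.
\end{lemma}

\begin{proof}
Identify the vertices with distinct real numbers, and let $f_i(z_1,\dots,z_d)=\prod_{t}\prod_{v\in D_i(t)}(z_t-v)$. The matrix $(f_i(w_j))_{i,j}$ is triangular with a nonzero diagonal, so the $f_i$ are linearly independent. They have degree at most $b$ in each variable, and the space of such polynomials has dimension $(b+1)^d$.
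\end{proof}

\section{CBS's Complexity Analysis using Conflict Avoidance}\label{sec:upper}

\subsection{The Effect of Arbitrary Tie-Breaking}

We first show that, without conflict avoidance, irrelevant vertices can enlarge the CT indefinitely.

\begin{proposition}\label{prop:arbitrary}
Suppose that the low level may return any minimum-cost path. Under either kind of splitting, there are instances with $k=2$, $C=5$, radius $2$ and arbitrarily large $n$ on which the CT can have height at least $n-9$.
\end{proposition}

\begin{proof}
Take five layers of vertices: the two starts, $\{x_1,\dots,x_m\}$, $\{y_1,\dots,y_m\}$, $\{o\}$, and the two goals. Join every two vertices in consecutive layers. Then $n=2m+5$ and the radius is $2$. Every path of cost $4$ is at $o$ at time $3$, and one wait resolves this, so $C=5$.

Suppose that agent $a$ goes through $x_i,y_i$ and agent $b$ through $x_{i+1},y_i$, with $i=1$ at the root. Split at $y_i$ and forbid it to $a$, which is replanned through $x_{i+1},y_{i+1}$. Then split at $x_{i+1}$ and forbid it to $b$, which is replanned through $x_{i+2},y_{i+1}$. Repeating this for $i=1,\dots,m-2$ gives a branch with $2(m-2)=n-9$ splits.
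\end{proof}

\subsection{Upper Bound on the Height of the CT}

In the rest of this section CBS is conflict-avoiding. Fix a node that is split, and consider the replanning calls made on the branch from the root to this node. All paths involved have cost at most $C$. A call \emph{hits} a site if the returned path uses the site and the site has positive weight in that call.

\begin{lemma}\label{lem:hit}
Fix an agent, a slot and a cost $\ell\ge1$. Together, the calls on the branch that return a path of cost $\ell$ for this agent hit at most $(3k-2)^{\ell-1}$ distinct sites of the slot.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_m$ be these sites, and choose for each a call that hits it. The calls are distinct by Obs.~\ref{obs:slots}. Number them in the order in which they are made, and let $p_i$ be the path returned by call $i$. Let $F_i$ be the set of sites that have positive weight in call $i$ and are \emph{not} used by $p_i$.

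We claim that $p_j$ uses a site of $F_i$ whenever $i<j$. Constraints only accumulate along a branch, so $p_j$ satisfies the constraints of call $i$. Since it has cost $\ell$, it was a minimum-cost candidate in that call. It uses $x_j$, and therefore does not use $x_i$. If it used no site of $F_i$, its sites of positive weight in call $i$ would form a proper subset of those of $p_i$. It would then have had fewer conflicts than $p_i$, which is impossible.

A site prescribes a vertex at one time, or at each of two consecutive times. For each site of $F_i$, choose one prescription ``$v$ at time $t$'' with $p_i(t)\ne v$, and put $v$ in a set $D_i(t)$. Only three slots contribute to $D_i(t)$: the vertex slot of time $t$ and the edge slots of times $t-1$ and $t$. Each has at most $k-1$ sites of positive weight, so $|D_i(t)|\le3(k-1)$.

By construction $p_i(t)\notin D_i(t)$ for all $t$. By the claim, for $i<j$ there is a $t$ with $p_j(t)\in D_i(t)$. This $t$ lies in $\{1,\dots,\ell-1\}$, since $p_i$ and $p_j$ agree at all other times. Now apply Lemma~\ref{lem:alon} with $d=\ell-1$ and $b=3(k-1)$.
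\end{proof}

An agent may also be constrained at a site that it never hit, because another agent later moved into its way. In that case the conflict was hit by the other agent, and this suffices.

\begin{theorem}\label{thm:height}
For either kind of splitting and any selection of conflicts, the CT of conflict-avoiding CBS has height at most $H=C(3k)^{C+1}$.
\end{theorem}

\begin{proof}
Fix a branch as above. \emph{Mark} a site of an active slot if a root path uses it or a call on the branch hits it. No replanned path has cost $0$: the path of cost $0$ is unique, and if it satisfied the current constraints, the agent would have kept it since the root. Summing Lemma~\ref{lem:hit} over agents, active slots and costs, the number of marked sites is at most
\[
k(2C-1)\Big(1+\sum_{\ell=1}^{C}(3k-2)^{\ell-1}\Big)\le4kC(3k-2)^{C-1}.
\]

Consider a conflict at sites $x,\bar x$ in a node of the branch. If both paths come from the root, then $x$ is marked. Otherwise, the older of the two paths was current when the newer one was planned, so that call hit $x$ or $\bar x$. In either case one of $x,\bar x$ is marked.

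Each child of a split at $\{x,\bar x\}$ forbids one of these sites to an agent that was using it. There are at most $2k$ such agent--site pairs, so the branch has at most $2k$ splits at $\{x,\bar x\}$. The total number of splits is therefore at most $8k^2C(3k-2)^{C-1}\le H$.
\end{proof}

\subsection{Upper Bounds on the Size of the CT}

For disjoint splitting we use the observation of \citet{Gordon21} that a branch contains few positive constraints. The next lemma does not need conflict avoidance.

\begin{lemma}\label{lem:runs}
Under disjoint splitting, if no branch passes through more than $R$ negative children in a row, then the CT has at most $(R+2)^{2kC}$ nodes.
\end{lemma}

\begin{proof}
Once an agent has a positive constraint in a slot, it has no further conflict in that slot. Hence a branch passes through at most $k(2C-1)\le2kC-1$ positive children. A node is determined by the lengths of the runs of negative children before, between and after them. This is a list of at most $2kC$ numbers from $\{0,\dots,R\}$, and there are at most $(R+2)^{2kC}$ such lists.
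\end{proof}

From Thm.~\ref{thm:height} and Lemma~\ref{lem:runs} we obtain the upper bounds of Thm.~\ref{thm:main}.

\begin{corollary}\label{cor:size}
For all $k\ge2$ and $C\ge1$,
\[
\Sstd(k,C)\le2^{H+1}=2^{k^{O(C)}},
\qquad
\Sdis(k,C)\le(H+2)^{2kC}=k^{O(kC^2)}.
\]
\end{corollary}

No constraint concerns a time after $C$, so a low-level call is a shortest-path computation in a time-expanded graph of depth at most $C+n$. Conflict-avoiding CBS therefore solves every solvable instance in time $f(k,C)\cdot\mathrm{poly}(n)$ for a computable function $f$.

\subsection{A Bound Based on the Graph's Radius}

\citet[Lemma~2]{Fioravantes24} prove that if a connected graph of diameter $d$ has at least $(5dk)^{d+1}$ vertices, then every instance with $k$ agents on it has a solution of makespan $O(dk)$, free of vertex and edge conflicts. Combining this with Cor.~\ref{cor:size} confirms, for all connected graphs, that the radius can replace the graph's size.

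\begin{corollary}\label{cor:radius}
For solvable instances on connected graphs of radius $\rho$, the size of the CT of conflict-avoiding CBS is bounded by a function of $k$ and $\rho$ alone.
\end{corollary}

\begin{proof}
The diameter is at most $2\rho$. If $n\ge(10\rho k)^{2\rho+1}$, then $C=O(\rho k)$. Otherwise $C<n^k<(10\rho k)^{(2\rho+1)k}$, since an optimal solution never repeats a joint position. In both cases $C$ is bounded in terms of $k$ and $\rho$, and Cor.~\ref{cor:size} applies.
\end{proof}

By Prop.~\ref{prop:arbitrary}, this statement is false without conflict avoidance.

\section{Lower Bounds for CBS using Layered Graphs}\label{sec:lower}

All instances in this section are \emph{layered}. The vertices are divided into layers $0,\dots,L$, edges join consecutive layers, the starts are in layer $0$, and the goals are in layer $L$. A \emph{route} is a path of cost $L$, which must advance one layer in every step. Two routes conflict exactly at their common vertices, so we omit times from conflicts and constraints. If some route satisfies an agent's constraints, then its minimum-cost paths are precisely the routes that do.

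Our instances have $C=L+1$, so every generated node whose paths are all routes is split. It is therefore enough to exhibit legal choices that generate many such nodes. We can increase $L$ and $C$ together by moving every start to the end of a new pendant edge, and we can increase $k$ by adding an agent on a separate path through the layers. Neither operation affects the nodes we exhibit.

\subsection{Two Agents}

Our first instance is a version of the \emph{rectangle symmetry} of \citet{Li21}, in which any two shortest paths must cross. We make the crossing region exponentially wide, and let the crossing point drift along it.

\begin{proposition}\label{prop:two}
Let $C\ge7$ and $h=\lfloor(C-5)/2\rfloor$. There is a two-agent instance with optimal makespan $C$, on a planar graph with $O(2^h)$ vertices and maximum degree at most $5$, with the following property. For a suitable resolution of the remaining low-level ties, conflict-avoiding CBS with standard splitting generates at least $2^{2^h-2}$ nodes, under every rule for selecting conflicts.
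\end{proposition}

\begin{proof}
We may assume that $C=2h+5$. Let $K=2^h$ and $L=2h+4$. A vertex is given by its layer and a \emph{position} in $[0,K]$.
\begin{itemize}
\item For $0\le t\le h$, the positions in layer $t$ are the multiples of $2^{h-t}$. For $1\le t\le h$, vertices of layers $t-1$ and $t$ are adjacent if their positions differ by at most $2^{h-t}$.
\item Layer $h+1$ has the positions $\frac12,\frac32,\dots,K-\frac12$, and layer $h+2$ has the integer positions. Between layers $h$, $h+1$ and $h+2$, vertices in consecutive layers are adjacent if their positions differ by $\frac12$.
\item The rest of the graph is the reflection of this part in layer $h+2$.
\end{itemize}
Agent $a$ travels from position $0$ to position $K$, and agent $b$ from position $K$ to position $0$.

In the first half, each step changes a position by at most half the spacing of the earlier layer. Hence no two edges cross when vertices are drawn at their positions, and by reflection the same holds in the second half. The graph is thus planar, and the bounds on its size and degree are immediate. Moreover, a route that is strictly below another in one layer cannot be strictly above it in the next. So every route of $a$ meets every route of $b$. If $b$ first waits one step there is no conflict, so the optimal makespan is $L+1=C$.

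For $0\le i\le K-2$, define a route $A_i$ of $a$ as follows. In layers $0,\dots,h$ its position is $i$, rounded down to a position of the layer. In layer $h+\tau$, for $0\le\tau\le4$, it is $i+\tau/2$. In later layers it is $i+2$, rounded up. Symmetrically, for $2\le j\le K$, the route $B_j$ of $b$ is first at $j$ rounded up, then at $j-\tau/2$, and then at $j-2$ rounded down. If $1\le j-i\le3$, then $A_i$ and $B_j$ meet exactly once, in layer $h+j-i$. Each of them then has the fewest possible conflicts given the other.

Say that a node has \emph{type} $(i,j)$ if its paths are $A_i$ and $B_j$, and all constraints lie in layers $h+1,\dots,h+3$, those of $a$ on routes $A_{i'}$ with $i'<i$ and those of $b$ on routes $B_{j'}$ with $j'<j$. In these layers the routes $A_i$ are pairwise disjoint, and so are the routes $B_j$. Thus, after a split at the unique conflict, $A_{i+1}$ satisfies the constraints of $a$ in one child, and $B_{j+1}$ satisfies those of $b$ in the other.

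It follows that for $i\le K-3$, a node of type $(i,i+2)$ can have children of types $(i+1,i+2)$ and $(i,i+3)$, each of which has a child of type $(i+1,i+3)$. Starting from a root of type $(0,2)$, we obtain $2^{K-2}$ nodes of type $(K-2,K)$. All these nodes and their ancestors have a single conflict, so the selection rule is irrelevant.
\end{proof}

\citet[Cor.~1]{Gordon21} bound the CT by $O(2^{kM})$ when only vertex constraints are counted, where $M$ is the largest number of vertex--time pairs that one agent can use on its paths of cost at most $C$ (its MDD size). Here $M\le2n=O(2^h)$, and the nodes we exhibit have only vertex constraints. For two agents, that bound is therefore tight up to a constant factor in the exponent, even with conflict avoidance.

\subsection{An Instance with Many Agents}

To capture the dependence on $k$, we use one \emph{runner}, $q=k-3\ge2$ \emph{guards}, numbered modulo $q$, and two \emph{pushers}, numbered modulo $2$. The guards leave only one of about $q^h$ lanes open to the runner. In that lane it meets a guard and both pushers. Resolving these three conflicts moves everyone on to the next lane.

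\paragraph{The graph.}
Fix $h\ge2$ and $z\ge1$. Layer $0$ is followed by the blocks
\[
W_{h-1},\dots,W_0,\;W_*,\;S_z,\dots,S_1,\;X,\;Y .
\]
The blocks $W$ are \emph{walls} and the blocks $S$ are \emph{switches}. Each block is a disjoint union of \emph{lanes}. The lanes of a switch are labeled by the multiples of $\frac12$ in $[0,2q^h]$, and those of every other block by the integers in this range.
\begin{itemize}
\item A lane of a wall is a path on three vertices, in three consecutive layers.
\item A lane of a switch has vertices $\alpha,\beta$ in one layer and $\alpha',\beta'$ in the next, with the three edges $\alpha\alpha'$, $\beta\beta'$ and $\alpha\beta'$.
\item Lane $i$ of $X$ is a single vertex $X_i$, and lane $i$ of $Y$ is a single vertex $Y_i$.
\end{itemize}
If lane $u$ of a block \emph{leads to} lane $w$ of the next block, we join all last-layer vertices of the former to all first-layer vertices of the latter. From $W_{r+1}$ to $W_r$, lane $u$ leads to lane $w$ when $\lfloor w/q\rfloor\le u$. Between all other consecutive blocks, it does so when $w\le u$.

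The runner's start is adjacent to the first vertices of lanes $0,\dots,q-1$ of $W_{h-1}$, and each guard's start is adjacent to the first vertices of all lanes of $W_{h-1}$. Each guard has a private path to its goal, which begins in the layer of $X$ at a vertex adjacent to all vertices $\alpha',\beta'$ of $S_1$. Each pusher has a private path from its start, which ends in the layer before $X$ at a vertex adjacent to all of $X$. The layer after $Y$ contains a vertex $o$, adjacent to all of $Y$ and to both pushers' goals, and a vertex $o'$, adjacent to all $Y_i$ with $i\ge1$ and to the runner's goal. There are no other edges, and $L=3h+2z+7$.

\paragraph{The routes.}
For $1\le i<q^h$, the runner's route $R_i$ takes lane $\lfloor i/q^r\rfloor$ in $W_r$ and lane $i$ in all later blocks. It crosses every switch by $\alpha\alpha'$. For $1\le m\le q^h$, the route $P_m$ belongs to pusher $m \bmod 2$ and passes through $X_m$, $Y_{m-1}$ and $o$.

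For $1\le m<q^h$, the route $Q_m$ belongs to guard $m\bmod q$. It depends on the guard's list of \emph{pins} $b_1<\dots<b_{\sigma-1}$, which will record its positive constraints. The pins are smaller than $m$ and congruent to $m$ modulo $q$. We call $\sigma\in\{1,\dots,z\}$ the guard's \emph{stage}. Let $\lambda_r(m)$ be the unique integer such that
\[
\lfloor m/q^r\rfloor<\lambda_r(m)\le\lfloor m/q^r\rfloor+q
\qquad\text{and}\qquad
\lambda_r(m)\equiv m\pmod q .
\]
The route $Q_m$ is given by the following table.
\[
\begin{array}{c|ccccc}
\text{block}&W_r&W_*&S_j\ (j>\sigma)&S_\sigma&S_j\ (j<\sigma)\\\hline
\text{lane}&\lambda_r(m)&m+1&m+\frac12&m&b_j\\
\text{edge}&&&\alpha\alpha'&\alpha\beta'&\alpha\alpha'
\end{array}
\]
This is a route, since $\lfloor\lambda_r(m)/q\rfloor\le\lfloor m/q^{r+1}\rfloor+1\le\lambda_{r+1}(m)$ and the labels decrease from $\lambda_0(m)=m+q$ onward.

\begin{observation}\label{obs:routes}
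Routes $Q_m$ of different guards are disjoint, since in every block the lane determines $m\bmod q$. For $m\ge i$, the routes $Q_m$ and $R_i$ share a lane only in $S_\sigma$ when $m=i$, and in $S_j$ when $b_j=i$.
\end{observation}

All routes of the pushers pass through $o$, so $C>L$. The routes $R_1,Q_2,\dots,Q_{q+1},P_3,P_4$, without pins, meet only at $o$, and one pusher can wait a step in $Y$. Hence
\begin{equation}\label{eq:C}
C=L+1=3h+2z+8 .
\end{equation}

The next lemma shows that the runner cannot escape its three conflicts.

\begin{lemma}\label{lem:confine}
Let $1\le i\le q^h-q$. Suppose that the guards follow $Q_i,\dots,Q_{i+q-1}$ and the pushers follow $P_i,P_{i+1}$. Then every route of the runner that avoids $Y_1,\dots,Y_{i-1}$ has at least three conflicts.
\end{lemma}

\begin{proof}
Sharing a wall lane with a guard gives three conflicts, so assume that the runner never does so. Let $m=i+q-1<q^h$ and $e_r=\lfloor m/q^r\rfloor$.

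We first show that lanes $e_r+1,\dots,e_r+q-1$ of $W_r$ are occupied by guards. For $r=0$, the guards occupy exactly the lanes $m+1,\dots,m+q$. For $r\ge1$ and $i\le m'\le m$, we have $\lfloor m'/q^r\rfloor\in\{e_r-1,e_r\}$. So the interval that defines $\lambda_r(m')$ contains all the listed lanes, and each of them is occupied by the guard with its residue.

Next we show, by downward induction on $r$, that the runner's lane in $W_r$ is at most $e_r$. That lane is at most $qe_{r+1}+q-1$. For $r=h-1$ this follows from the edges at the runner's start, as $e_h=0$, and for smaller $r$ it follows from the induction hypothesis. Since $qe_{r+1}\le e_r$ and the runner avoids occupied lanes, its lane is at most $e_r$.

In particular, the runner's lanes in $W_0$ and $W_*$ are at most $m$. The guards occupy lanes $i+1,\dots,i+q$ of $W_*$, so its lane there is at most $i$. Labels cannot increase after $W_*$, and the runner's lane in $Y$ is at least $i$. Thus it is in lane $i$ in every block from $W_*$ to $Y$. It meets $P_i$ at $X_i$ and $P_{i+1}$ at $Y_i$. It also meets $Q_i$ in the switch of that guard's stage, because every edge of a switch lane has a vertex in common with $\alpha\beta'$.
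\end{proof}

\subsection{Counting the CT Nodes}

\begin{definition}
For $1\le i\le q^h-q$, a CT node is in \emph{state} $i$ if the following hold.
\begin{enumerate}
\item Its paths are $R_i,Q_i,\dots,Q_{i+q-1},P_i,P_{i+1}$, and all pins are smaller than $i$.
\item Every constraint concerns a vertex of a switch, of $X$ or of $Y$, in a lane with label below $i$.
\item The vertices $Y_1,\dots,Y_{i-1}$ are forbidden to the runner.
\item The positive constraints correspond exactly to the pins: a pin $b_j$ requires its guard to visit $\alpha$ in lane $b_j$ of $S_j$.
\end{enumerate}
\end{definition}

We take the root to be in state $1$, without pins. This is legal even if the root paths must be planned with conflict avoidance: plan the guards, then the pushers, then the runner.

\begin{lemma}\label{lem:round}
Consider a node in state $i<q^h-q$, and let $g$ be guard $i\bmod q$, at stage $\sigma$. Conflict-avoiding CBS, always selecting the earliest conflict, can split this node so that:
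\begin{enumerate}
\item[(a)] one child has a descendant in state $i+1$ with the same pins;
\item[(b)] under standard splitting, so does the other child;
\item[(c)] under disjoint splitting, if $\sigma<z$, the other child has a descendant in state $i+1$ with one additional pin, namely $b_\sigma=i$ for $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha,\beta,\alpha',\beta'$ denote the vertices of lane $i$ of $S_\sigma$. By Obs.~\ref{obs:routes}, the node has four conflicts. In order of time, they are at $\alpha$ (the runner and $g$), at $X_i$, at $Y_i$ and at $o$. Below, whenever we forbid a vertex to an agent under disjoint splitting, we choose that agent as the splitting agent and pass to the negative child.

\emph{Step 1: moving the guard.} Split at $\alpha$. In the child that forbids $\alpha$ to $g$, replan $g$ to $Q_{i+q}$ with the same pins. This route has no conflicts, by Obs.~\ref{obs:routes}. It satisfies the constraints, because in the switches it uses only lanes with labels above $i$ and vertices that $Q_i$ already used in its pinned lanes.

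The other child forbids $\alpha$ to the runner, and under disjoint splitting it also requires $g$ to visit $\alpha$. Only the runner is replanned. Give it the route $R_i$ with $\beta\beta'$ in place of $\alpha\alpha'$. This route satisfies the constraints and has three conflicts, which is the minimum by Lemma~\ref{lem:confine}. The earliest conflict is now at $\beta'$. Split there, forbid $\beta'$ to $g$, and replan $g$ to $Q_{i+q}$. Under standard splitting we keep the pins, and the route is legal and conflict-free as before. Under disjoint splitting we add the pin $b_\sigma=i$. The route then crosses this lane by $\alpha\alpha'$, so it satisfies both new constraints and avoids the runner's edge $\beta\beta'$. Again it has no conflicts.

In all cases the remaining conflicts are at $X_i$, $Y_i$ and $o$, and we continue in the same way.

\emph{Step 2: moving a pusher.} Split at $X_i$, forbid it to the pusher that follows $P_i$, and replan that pusher to $P_{i+2}$. No vertex of this route is constrained. Its only conflict is at $o$, which no route of a pusher avoids.

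\emph{Step 3: moving the runner.} Split at $Y_i$, forbid it to the runner, and replan the runner to $R_{i+1}$. No vertex of this route is constrained. All pins are at most $i$, so the route has exactly three conflicts. This is the minimum, by Lemma~\ref{lem:confine} applied to $i+1$. The resulting node is in state $i+1$.
\end{proof}

\begin{proposition}\label{prop:many}
Let $k\ge5$ and $q=k-3$. The following bounds hold, and are witnessed by executions that always select an earliest conflict.
\begin{enumerate}
\item If $C\ge16$ and $h=\lfloor(C-10)/3\rfloor$, then $\Sstd(k,C)\ge2^{\,q^h-q-1}$.
\item If $C\ge43$ and $h=\lfloor(C-8)/5\rfloor$, then $\Sdis(k,C)\ge q^{\,q(h-1)^2/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $z=1$ in the first case and $z=h$ in the second. By Eq.~\eqref{eq:C} the instance has optimal makespan at most $C$, and we lengthen it to exactly $C$. Apply Lemma~\ref{lem:round} in rounds $i=1,\dots,q^h-q-1$. Under standard splitting every round doubles the number of nodes, which proves the first bound.

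For the second bound let $j=h-1\ge6$. Each guard plays the role of $g$ in at least $q^{j}-2$ rounds. Choose $j=z-1$ of these rounds for each guard. Follow (c) in the chosen rounds and (a) in all others. Different choices lead to different nodes, so the number of nodes is at least
\[
\binom{q^j-2}{j}^{q}\ge\Big(\frac{q^j-2}{j}\Big)^{jq}\ge q^{\,qj^2/2}.
\]
For the last inequality, note that $q^{j/2}\ge j+1$ when $j\ge6$, and hence $q^j\ge jq^{j/2}+2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Finiteness and the upper bounds are Cor.~\ref{cor:size}. For $k\ge5$ we have $k-3\ge2k/5$ and $k-3\ge k^{2/5}$, so the lower bounds follow from Prop.~\ref{prop:many}. For $k\le4$, the lower bound on $\Sstd$ follows from Prop.~\ref{prop:two}, after adding $k-2$ agents on separate paths.
\end{proof}

\section{Summary and Discussion}

\subsection{Summary}

With arbitrary low-level ties, the size of the CT cannot be bounded in terms of $k$ and $C$. With conflict avoidance it can, on every graph. The worst case is then doubly exponential in $C$ under standard splitting, and at most exponential in a polynomial of $k$ and $C$ under disjoint splitting. \citet{Gordon21} inferred the benefit of positive constraints by comparing two upper bounds. Thm.~\ref{thm:main} establishes a gap between the worst cases themselves.

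Our upper bounds improve on the earlier ones when many vertices lie within a few steps of an agent. On 4-connected grids, the bound $2^{O(kC^3)}$ remains far better than our bound for standard splitting. Our lower bounds use unfavorable resolutions of the ties that remain after conflict avoidance. We do not claim them for variants of CBS with high-level heuristics or symmetry reasoning.

\subsection{The Sum-of-Costs Objective}\label{sec:soc}

Let $d_i$ be the distance from the start of agent $i$ to its goal, and let $C^*$ be the optimal sum-of-costs. When CBS minimizes this objective, every path in a node that is split has cost at most
\[
C'=\max_i d_i+C^*-\sum_i d_i\le C^*.
\]
This is the only property of $C$ used in Thm.~\ref{thm:height}, Lemma~\ref{lem:runs} and Cor.~\ref{cor:size}, so they hold with $C'$ in place of $C$. The instances of Sec.~\ref{sec:lower} have $d_i=L$ and $C^*=kL+1$. Thus $C'=L+1$, and all the nodes we exhibit, which have cost $kL$, are still split. Hence Thm.~\ref{thm:main} holds for sum-of-costs with the parameter $C'$.

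\subsection{Implications for the Design of CBS}

Under disjoint splitting, the worst case of Thm.~\ref{thm:main} can be avoided by a simple rule. Number the agents $a_1,\dots,a_k$. \emph{Ordered splitting} selects a conflict between agents $a_i$ and $a_j$, where $i<j$ and $j$ is as small as possible, and makes $a_j$ the splitting agent. The fixed order is borrowed from prioritized planning \citep[see][]{Ma19}, but both children are kept, so the search remains optimal.

\begin{proposition}
With ordered splitting, the CT has at most $(k^2C)^{2kC}$ nodes, however the low level breaks ties.
\end{proposition}

\begin{proof}
Consider a run of negative children. When the splitting agent is $a_j$, the paths of $a_1,\dots,a_{j-1}$ have no conflicts with each other, and the negative child replans only $a_j$. So $j$ never decreases along the run, and these $j-1$ paths do not change while $j$ stays the same. Each such split forbids to $a_j$ a new site, in an active slot, that is opposite to a site of one of these paths. The run therefore has length at most $\sum_{j=2}^k(j-1)(2C-1)\le k^2C-2$. Now apply Lemma~\ref{lem:runs}.
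\end{proof}

For standard splitting, Prop.~\ref{prop:two} shows that no rule for selecting conflicts can give a comparable guarantee. We do not know whether a finer, efficiently computable tie-breaking rule in the low level can make the height polynomial in $k$ and $C$. We also leave open the constants in Thm.~\ref{thm:main}, and the growth of $\Sdis(k,C)$ for $k\le4$.

\end{document}
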